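# A NEWTON METHOD WITH {2}-INVERSES: QUADRATIC CONVERGENCE FROM A CONDITION ON THE SOLUTION SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levin and Ben-Israel proved quadratic convergence of Newton's method with {2}-inverses $T_x$ of a Lipschitz Jacobian, assuming that $\|(T_u-T_v)f(v)\|\le N\|u-v\|^2$ for all $u,v$ in a ball. We show that under their hypotheses the method terminates after one step. We then prove that, for continuous {2}-inverses, the inequality is needed only when $v$ solves $T_vf(v)=0$. Together with a Kantorovich-type condition on the starting point, this gives existence of a solution and quadratic convergence. The residual need not vanish, and the Jacobian need not have constant rank. When the associated projectors are orthogonal, the Kantorovich constant is $1/4$ and cannot be increased. Conversely, if the solutions are locally isolated along the range of the {2}-inverse, the restricted inequality is necessary for local quadratic convergence to hold for all continuous {2}-inverses with the given null spaces.

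*Mathematics Subject Classification.* Primary 65H10; Secondary 15A09, 47H11.
*Key words and phrases.* Newton method, outer inverse, quadratic convergence, Brouwer degree.

## 1. Introduction

**Notation:** Vector norms are Euclidean and matrix norms are spectral. The Jacobian of $f:\mathbb R^n\to\mathbb R^m$ at $x$ is $J_x$. The open and closed balls with center $x$ and radius $r$ are $S(x,r)$ and $\overline S(x,r)$. The range and null space of a matrix $A$ are $\mathcal R(A)$ and $\mathcal N(A)$.

Consider a system of $m$ equations in $n$ variables,
$$f(x)=0. \tag{1}$$
Ben-Israel [3] extended Newton's method to such systems by means of the Moore–Penrose inverse $J_x^\dagger$. More generally, one may choose at each point a *{2}-inverse* (or *outer inverse*) of $J_x$, that is, a matrix $T_x$ with $T_xJ_xT_x=T_x$, and iterate
$$x^{k+1}:=x^k-T_{x^k}f(x^k),\qquad k=0,1,\dots \tag{2}$$
The fixed points of (2) are the solutions of
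$$T_xf(x)=0. \tag{3}$$
For $T_x=J_x^\dagger$ these are the stationary points of $\|f\|^2$.

Levin and Ben-Israel [11, Theorem 1] proved that (2) converges quadratically to a solution of (3) under the following hypotheses. The Jacobian has Lipschitz constant $M$ in $S(x^0,r)$,
$$\|(T_u-T_v)f(v)\|\le N\|u-v\|^2\quad\text{for all }u,v\in S(x^0,r), \tag{4}$$
and the constants satisfy $\frac M2\|T_u\|+N\le K<1$, $\|T_{x^0}\|\|f(x^0)\|<\alpha$, $h:=\alpha K<1$ and $r>\alpha/(1-h)$.

Other results on quadratic convergence concern particular {2}-inverses. Nashed and Chen [13] use outer inverses with a fixed range and null space; see also Chen, Nashed and Qi [4] and Argyros [2]. For the Moore–Penrose inverse of a Jacobian of constant rank, Häußler [9], Hu, Shen and Li [10], and Gonçalves and Oliveira [8] assume
$$\|J_u^\dagger(I-J_vJ_v^\dagger)f(v)\|\le\kappa\|u-v\|\quad\text{for all }u,v,$$
with $\kappa<1$, and obtain a quadratic rate when $\kappa=0$. Conditions of this kind go back to Deuflhard and Heindl [6]. Dedieu and Kim [5] obtain a quadratic rate near zeros of analytic systems of constant rank. Zeng [15] dispenses with constant rank by truncating the singular value decomposition (SVD). He proves quadratic convergence near a *semiregular* zero, where the zeros form a manifold whose dimension is the nullity of the Jacobian.

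Condition (4) turns out to be very restrictive. We show in Theorem 3 that if (4) holds and $\|T_{x^0}f(x^0)\|<r$, then $x^1$ already solves (3). We therefore keep (4) only at the solutions of (3), where it reads
$$\|T_uf(v)\|\le N\|u-v\|^2\quad\text{for all }u,v\in S(x^0,r)\text{ such that }T_vf(v)=0. \tag{5}$$
This holds with $N=0$ if $\mathcal N(T_u)$ is fixed, or if $\kappa=0$ above, or if every solution of (3) solves (1), as in Zeng's setting. It also holds for some inconsistent systems in which both the rank of $J_u$ and the null space of $T_u$ vary (Example 1).

Our main result, Theorem 1, assumes (5), a Lipschitz Jacobian, bounded continuous {2}-inverses, and a Kantorovich-type condition on $x^0$. It states that (3) has a solution and that (2) converges quadratically. No modulus of continuity of $T$ enters the estimates. If the projectors $T_uJ_u$ are orthogonal, as for the truncated SVD, the condition on $h$ is $h<1/4$, and this constant cannot be increased. As in [11], $\|T_u\|$ is bounded on the whole ball, and we do not claim to improve the constants of [8, 10, 13] in their special settings.

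Theorem 2 is a local converse. Suppose the solutions of (3) near a solution $x^*$ are isolated along $\mathcal R(T_{x^*})$. Then (5) holds near $x^*$ if and only if every continuous choice of {2}-inverses with the same null spaces gives a quadratic method there.

Since the iterates are in general not solutions, (5) does not let us compare consecutive steps as in [11]. Instead we use the Brouwer degree to find, at each step, a nearby solution in the affine space $x^k+\mathcal R(T_{x^k})$. For square systems, the relation between Kantorovich's theorem and topological existence theorems is studied in [1]. A necessary and sufficient condition for quadratic convergence of the ordinary Newton method to a nondegenerate critical point was given by Manton [12].

## 2. Convergence

Write $S:=S(x^0,r)$ and
$$g(u):=T_uf(u),\qquad P_u:=T_uJ_u,\qquad Z:=\{v\in S: g(v)=0\}.$$
Then $P_u$ is a projector onto $\mathcal R(T_u)$, and $P_ug(u)=g(u)$. We call $w$ a *foot* of $x\in S$ if $w\in Z$ and $x-w\in\mathcal R(T_x)$.

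Lemmas 1–4 use the following assumption, which allows $Z$ to be empty.

**Assumption A.** The function $f$ is differentiable in $S$, and $T_u$ is a {2}-inverse of $J_u$ that depends continuously on $u\in S$. There are constants $M,N\ge0$, $K>0$ and $p\ge1$ such that (5) holds and, for all $u,v\in S$,
$$\|J_u-J_v\|\le M\|u-v\|,\qquad \frac M2\|T_u\|+N\le K,\qquad \|P_u\|\le p. \tag{6}$$

We put
$$\lambda:=2+\sqrt{p^2-1}.$$
For orthogonal projectors we may take $p=1$ and $\lambda=2$.

**Lemma 1.** *For all $u,y\in S$,*
$$\|g(u)-P_u(u-y)-T_uf(y)\|\le\frac M2\|T_u\|\,\|u-y\|^2. \tag{7}$$
*Consequently,*
$$\|g(u)-P_u(u-v)\|\le K\|u-v\|^2\quad\text{for }u\in S,\ v\in Z. \tag{8}$$

*Proof.* The vector in (7) equals $-T_u[f(y)-f(u)-J_u(y-u)]$. The bracket has norm at most $\frac M2\|u-y\|^2$, see [11, Lemma 1]. Now (8) follows from (5) and (6). □

The next inequality is of the kind that characterizes Federer's sets of positive reach [7].

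**Lemma 2.** *If $v$ is a point of $Z$ nearest to $x\in\mathbb R^n$, then*
$$|\langle x-v,w-v\rangle|\le K\|x-v\|\,\|w-v\|^2\quad\text{for all }w\in Z.$$

*Proof.* We first show that $x-v$ is orthogonal to $\mathcal N(P_v)$. Let $\xi\in\mathcal N(P_v)$ be a unit vector, fix $0<\eta<1$, and put $y:=v+\varepsilon\xi$ with $\varepsilon>0$ small. On $\overline S(y,\eta\varepsilon)$ define
$$\Psi(u):=y-g(u)+P_u(u-y)=y-[g(u)-P_u(u-v)]-\varepsilon(P_u-P_v)\xi .$$
Here $\|u-v\|\le2\varepsilon$, so (8) gives
$$\|\Psi(u)-y\|\le4K\varepsilon^2+\varepsilon\|P_u-P_v\|.$$
For small $\varepsilon$ this is at most $\eta\varepsilon$, and $\Psi$ has a fixed point $u$ by Brouwer's theorem. Thus $g(u)+(I-P_u)(u-y)=0$, and multiplication by $P_u$ shows that $u\in Z$.

From $\|x-v\|\le\|x-u\|$ we get $2\langle x-v,u-v\rangle\le\|u-v\|^2\le4\varepsilon^2$. Hence
$$\langle x-v,\xi\rangle\le\eta\|x-v\|+2\varepsilon.$$
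Let $\varepsilon\to0$ and then $\eta\to0$, and repeat the argument with $-\xi$. This gives $\langle x-v,\xi\rangle=0$.

Therefore $\langle x-v,w-v\rangle=\langle x-v,P_v(w-v)\rangle$. Finally, (8) at the point $v$ with the solution $w$ gives $\|P_v(w-v)\|\le K\|w-v\|^2$. □

We use three properties of the Brouwer degree at $0$ on a ball centered at $0$, see [14, Chapter 6]. The identity has degree 1. A homotopy with no zero on the boundary preserves the degree. A map of nonzero degree has a zero.

**Lemma 3.** *Let $a\ge0$ and $\rho>0$ satisfy $a+K\rho^2<\rho$. Let $x,y$ be points such that $\overline S(z,\rho)\subset S$ for every $z$ in the segment $[y,x]$. Suppose that*

(i) *$\|g(u)-P_u(u-y)\|\le a+K\|u-y\|^2$ for all $u\in\overline S(y,\rho)$;*

(ii) *no point $z\in[y,x]$ other than $y$ has a foot at distance exactly $\rho$.*

*Then $x$ has a foot at distance less than $\rho$.*

*Proof.* Let $D$ be the union of these closed balls, a compact convex set, and put $Q_u:=I-P_u$. Choose an integer $\ell\ge1$ such that $\|Q_u-Q_{u'}\|<1$ whenever $u,u'\in D$ and $\|u-u'\|\le\rho/\ell$. For $u,w\in D$ with $\|u-w\|\le\rho$ define
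$$W(u,w):=Q_{u_0}Q_{u_1}\cdots Q_{u_\ell},\qquad u_j:=w+\tfrac j\ell(u-w).$$
Then $W$ is continuous, $W(w,w)=Q_w$, and $\mathcal R(W(u,w))\subset\mathcal N(P_w)$.

If $\xi\in\mathcal R(Q_{u_{j+1}})$ and $Q_{u_j}\xi=0$, then $\xi=(Q_{u_{j+1}}-Q_{u_j})\xi$, so $\xi=0$. Hence $\mathcal N(W(u,w))=\mathcal N(Q_u)=\mathcal R(T_u)$. Since $g(w)\in\mathcal R(P_w)$, it follows that
$$g(w)+W(u,w)\xi=0\iff w\in Z\ \text{ and }\ \xi\in\mathcal R(T_u). \tag{9}$$

For $0\le s\le1$ and $\|\xi\|\le\rho$ put $z_s:=y+s(x-y)$ and
$$\begin{aligned}
H_s(\xi)&:=g(y+\xi)+W\big(y+(1-s)\xi,\;y+\xi\big)\,\xi,\\
G_s(\xi)&:=g(z_s+\xi)+W(z_s,\;z_s+\xi)\,\xi .
\end{aligned}$$
By (i), $\|H_0(\xi)-\xi\|\le a+K\rho^2<\rho$. The linear homotopy to the identity shows that $H_0$ has degree 1.

Suppose that $H_s(\xi)=0$ with $\|\xi\|=\rho$. Put $w:=y+\xi$ and $u:=y+(1-s)\xi$. By (9), $w\in Z$ and
$$\xi=P_u\xi=[g(u)-P_u(u-w)]-[g(u)-P_u(u-y)].$$
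Then (8) and (i) give $\rho\le Ks^2\rho^2+a+K(1-s)^2\rho^2<\rho$, a contradiction. Thus $H_1=G_0$ has degree 1.

If $z_s=y$, then $G_s=H_1$. Otherwise $G_s$ has no zero on the sphere $\|\xi\|=\rho$, by (9) and (ii). So $G_1$ has degree 1 and has a zero $\xi$ with $\|\xi\|<\rho$. By (9), $x+\xi$ is a foot of $x$. □

**Lemma 4.** *Let $0<d<1/(\lambda^2K)$. Suppose that $\overline S(x,(\lambda+1)d)\subset S$ and that $\overline S(x,d)$ meets $Z$. Then $x$ has a foot at distance less than $\lambda d$.*

*Proof.* The set $Z\cap\overline S(x,d)$ is compact, so $Z$ has a point $v$ nearest to $x$. We apply Lemma 3 with $y=v$, $a=0$ and $\rho=\lambda d$. We have $K\rho<1$, the required balls lie in $S$, and (i) is (8). It remains to check (ii).

Suppose that $z\in[v,x]$ has a foot $w$ with $\|z-w\|=\rho$. Put
$$b:=z-v,\qquad c:=z-w,\qquad\delta:=\|b\|\le d .$$
Then $P_zc=c$. Applying (8) at $z$ with each of the solutions $v$ and $w$, we get
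$$\|c-P_zb\|\le K(\rho^2+\delta^2)\le Kd^2(\lambda^2+1)<(1+\lambda^{-2})\,d\le\tfrac54d. \tag{10}$$

We now bound the same quantity from below. Since $b$ is a nonnegative multiple of $x-v$ and $w-v=b-c$, Lemma 2 gives
$$\langle b,c\rangle-\delta^2\le K\delta\big(\delta^2+\rho^2-2\langle b,c\rangle\big).$$
Therefore
$$\langle b,c\rangle\le\frac{\delta}{1+2K\delta}\,(\delta+K\delta^2+K\rho^2)
\le d^2\,\frac{1+(1+\lambda^2)Kd}{1+2Kd}
\le d^2\,\frac{2\lambda^2+1}{\lambda^2+2}\le\tfrac34\rho d .$$
The second inequality holds because both factors increase with $\delta$. The third holds because the quotient increases with $Kd$, and $Kd<\lambda^{-2}$. The last is equivalent to $(\lambda-2)(3\lambda^2-2\lambda+2)\ge0$.

Since $P_zc=c$, the vector $P_z^Tc-c$ is orthogonal to $c$. Its norm is therefore at most $\rho\sqrt{p^2-1}=(\lambda-2)\rho$. Hence
$$\langle c,c-P_zb\rangle=\rho^2-\langle c,b\rangle-\langle P_z^Tc-c,b\rangle
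\ge\rho d\left(\lambda-\tfrac34-(\lambda-2)\right)=\tfrac54\rho d .$$
Thus $\|c-P_zb\|\ge\frac54d$, contradicting (10). □

**Theorem 1.** *Let Assumption A hold in $S=S(x^0,r)$, and let $\alpha>0$ satisfy*
$$\|T_uf(x^0)\|\le\alpha+N\|u-x^0\|^2\quad\text{for all }u\in S. \tag{11}$$
*Suppose that*
$$h:=\alpha K<\frac{\lambda-1}{\lambda^2},\qquad r\ge\frac{3\alpha}{1-\theta},\qquad\text{where }\ \theta:=\frac\lambda2\left(1-\sqrt{1-4h}\right). \tag{12}$$
*Then $0<\theta<1$, and:*

(a) *The iterates (2) are defined and remain in $S$.*

(b) *They converge to a point $x^*\in S$ with $T_{x^*}f(x^*)=0$.*

(c) *For all $k\ge0$,*
$$\|x^k-x^*\|\le3\alpha\,\frac{\theta^{2^k-1}}{1-\theta^{2^k}} .$$

(d) *For all $k\ge0$,*
$$\|x^{k+2}-x^{k+1}\|\le(4p+1)K\,\|x^{k+1}-x^k\|^2 .$$

*For $p=1$ the condition on $h$ is $h<1/4$.*

Condition (11) holds if $\|T_{x^0}f(x^0)\|\le\alpha$ and (4) holds at the single point $v=x^0$. It also holds if $\|T_u\|\|f(x^0)\|\le\alpha$ throughout $S$.

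*Proof.*

**Part 1.** Since $h<(\lambda-1)/\lambda^2\le1/4$, the equation $\alpha+Kt^2=t$ has two positive roots, and $2\alpha$ lies strictly between them. Let $t$ be the smaller root, so that $\theta=\lambda Kt$. The function $s-s^2$ increases on $[0,\frac12]$, and
$$Kt-(Kt)^2=h<\lambda^{-1}-\lambda^{-2}.$$
Hence $0<\theta<1$. Put $\rho_k:=t\,\theta^{2^k-1}$. Then
$$\rho_{k+1}=\lambda K\rho_k^2,\qquad K\rho_k<\frac1\lambda\le\frac12,\qquad\frac32\sum_{j\ge0}\rho_j<\frac{3\alpha}{1-\theta}\le r. \tag{13}$$

We prove by induction that
$$\|x^k-x^0\|\le\frac32\sum_{j<k}\rho_j, \tag{14a}$$
$$x^k\text{ has a foot }w^k\text{ with }e_k:=\|x^k-w^k\|\le\rho_k. \tag{14b}$$

For $k=0$, (14a) is trivial. Apply Lemma 3 with $x=y=x^0$, $a=\alpha$ and $\rho=2\alpha<r$. Condition (i) follows from (6), (7) and (11), and (ii) is vacuous. We obtain a foot $w^0$ with $e_0<2\alpha$. By (8) and (11),
$$e_0\le\|g(x^0)\|+Ke_0^2\le\alpha+Ke_0^2.$$
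Together with $e_0<2\alpha$, this forces $e_0\le t=\rho_0$.

Assume (14a) and (14b) for $k$. Since $P_{x^k}(x^k-w^k)=x^k-w^k$, (8) gives
$$\|x^{k+1}-w^k\|=\|P_{x^k}(x^k-w^k)-g(x^k)\|\le Ke_k^2. \tag{15}$$
As $Ke_k\le\frac12$, it follows that
$$\tfrac12e_k\le\|x^{k+1}-x^k\|\le\tfrac32e_k, \tag{16}$$
which proves (14a) for $k+1$.

Put $d:=K\rho_k^2$. By (13), $\lambda^2Kd<1$ and $(\lambda+1)d\le\frac32\rho_{k+1}$. Hence $\overline S(x^{k+1},(\lambda+1)d)\subset S$. By (15), $w^k\in\overline S(x^{k+1},d)$. Lemma 4 gives a foot of $x^{k+1}$ at distance less than $\lambda d=\rho_{k+1}$. This completes the induction and proves (a).

**Part 2.** By (14b) and (16),
$$\sum_{j\ge k}\|x^{j+1}-x^j\|\le\frac32\,t\sum_{j\ge k}\theta^{2^j-1}\le3\alpha\,\frac{\theta^{2^k-1}}{1-\theta^{2^k}} .$$
So the iterates converge to a point $x^*$ satisfying (c). By (13) and (14a), $x^*\in S$. Since $g$ is continuous and $g(x^k)=x^k-x^{k+1}\to0$, we get (b).

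**Part 3.** By (8), (15) and (16),
$$\|g(x^{k+1})\|\le p\|x^{k+1}-w^k\|+K\|x^{k+1}-w^k\|^2\le\left(p+\tfrac14\right)Ke_k^2\le(4p+1)K\|x^{k+1}-x^k\|^2 ,$$
which is (d). □

We turn to the necessity of (5). Let $x^*$ solve (3), and let $Z$ now denote the set of solutions of (3) near $x^*$. We use three definitions.

- Two fields $T,\tilde T$ of {2}-inverses of $J$, continuous near $x^*$, are *equivalent* if $\mathcal N(\tilde T_u)=\mathcal N(T_u)$ for all $u$ near $x^*$. Equivalent fields have the same set $Z$.
- The field $T$ is *quadratic at $x^*$* if there is a constant $C$ such that $\|g(u-g(u))\|\le C\|g(u)\|^2$ for all $u$ near $x^*$. This is the step estimate of Theorem 1(d).
- The solution $x^*$ is *nondegenerate* if every $v\in Z$ near $x^*$ is an isolated point of $Z\cap(v+\mathcal R(T_{x^*}))$.

**Theorem 2.** *Let the Jacobian be Lipschitz, and let $T$ be a continuous field of {2}-inverses, in a neighborhood of a solution $x^*$ of (3). The following are equivalent:*

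(a) *There is a constant $N$ such that $\|T_uf(v)\|\le N\|u-v\|^2$ for all $u$ near $x^*$ and all $v\in Z$ near $x^*$.*

(b) *The solution $x^*$ is nondegenerate, and every field equivalent to $T$ is quadratic at $x^*$.*

*Proof.* We may assume $x^*=0$. If $\tilde T$ is equivalent to $T$, then $T_u(I-J_uT_u)=0$ implies $\tilde T_u=\tilde T_uJ_uT_u$. So (a) holds for $T$ if and only if it holds for $\tilde T$.

**Part 1.** Assume (a), and let $\beta$ bound $\|T_u\|$ near $0$. For $u,x^0$ near $0$,
$$\|T_uf(x^0)\|\le2N\|u-x^0\|^2+2N\|x^0\|^2+\beta\|f(x^0)-f(0)\| .$$
Fix $r$, $M$, $K$ and $p$ such that Assumption A, with $2N$ in place of $N$, holds in $S(x^0,r)$ for all $x^0$ near $0$. Then fix $\alpha>0$ small enough for (12). The last display gives (11) for all $x^0$ sufficiently near $0$, so Theorem 1 applies to these starting points. Thus $T$ is quadratic at $0$. The same argument applies to every equivalent field.

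If $v,w\in Z$ are near $0$ and $w-v\in\mathcal R(T_0)$, then (8) gives
$$\|w-v\|=\|P_0(w-v)\|\le\big(\|P_0-P_v\|+K\|w-v\|\big)\|w-v\|.$$
Hence $w=v$, and (b) follows.

**Part 2.** Assume (b) from now on. We first show that $Z$ is a graph. Put $Y:=\mathcal R(T_0)$ and $X:=\mathcal N(P_0)$, so that $\mathbb R^n=X\oplus Y$. A continuous projector has locally constant rank. So if $Y=\{0\}$, then $T$ vanishes near $0$ and (a) is trivial. Assume $Y\ne\{0\}$.

For $u$ near $0$, the map $P_0P_u|_Y:Y\to Y$ is invertible, and $P_0$ is injective on $\mathcal R(T_u)$. Hence $(P_0P_u|_Y)^{-1}P_0T_u$ is a field of {2}-inverses with constant range $Y$. It is equivalent to $T$ and agrees with $T$ at $0$. We replace $T$ by this field. Then
$$P_u(\zeta+\eta)=\eta-A_u\zeta\qquad(\zeta\in X,\ \eta\in Y),$$
where $A_u:X\to Y$ is linear, depends continuously on $u$, and $A_0=0$.

Since $T$ is quadratic at $0$ and $g(0)=0$, the iterates from any $u$ near $0$ stay near $0$, and each step is at most half as long as the preceding one. They converge, uniformly in $u$, to a point $\pi(u)\in Z\cap(u+Y)$. Thus $\pi$ is continuous, fixes the points of $Z$, and satisfies
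$$\|u-g(u)-\pi(u)\|\le2C\|g(u)\|^2.$$

Write $u=z+y$, with $z$ and $y$ in small balls about $0$ in $X$ and $Y$. For fixed $z$, the points $\pi(z+y)$ form a connected subset of $Z\cap(z+Y)$. By nondegeneracy this subset is a single point $z+\varphi(z)$. The function $\varphi$ is continuous and $\varphi(0)=0$. Put
$$e(u):=u-\pi(u)=y-\varphi(z).$$
Near $0$, the function $e$ vanishes exactly on $Z$, and
$$\|e(u)\|\le2\|g(u)\|,\qquad g(u)=e(u)+O(\|e(u)\|^2). \tag{17}$$

**Part 3.** For $u=z+y$ and $\zeta\in X$ define
$$\Delta(u,\zeta):=\varphi(z+\zeta)-\varphi(z)-A_u\zeta .$$
We claim that there is a constant $C_1$ such that, for $u$ near $0$,
$$\|\Delta(u,\zeta)\|\le C_1\|e(u)\|^2\quad\text{whenever }\|\zeta\|\le\|e(u)\|. \tag{18}$$

Otherwise there are $u_j\to0$ and $\zeta_j\in X$ with $\|\zeta_j\|\le\delta_j:=\|e(u_j)\|$ and $\|\Delta(u_j,\zeta_j)\|>j\delta_j^2$. Then $\delta_j>0$, so $u_j\neq0$. By (17) and $A_{u_j}\to0$,
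$$\eta_j:=g(u_j)-A_{u_j}\zeta_j=e(u_j)+o(\delta_j).$$
So for large $j$ there are uniformly bounded linear maps $B_j:Y\to X$ with $B_j\eta_j=-\zeta_j$. Pass to a subsequence along which the $u_j$ are distinct and the $B_j$ converge. By Tietze's extension theorem there is a continuous family of linear maps $B_u:Y\to X$ with $B_{u_j}=B_j$. For $u$ near $0$ put
$$\tilde T_u:=(I+B_u)(I-A_uB_u)^{-1}T_u ,$$
where $I$ is the identity of $Y$. Then $P_u\tilde T_u=T_u$. It follows that $\tilde T_uJ_u\tilde T_u=\tilde T_u$ and that $\tilde T$ is equivalent to $T$.

Let $\tilde g(u):=\tilde T_uf(u)$. Since $(I-A_{u_j}B_j)\eta_j=g(u_j)$, we have $\tilde g(u_j)=\eta_j-\zeta_j=O(\delta_j)$. The next iterate $u_j^+:=u_j+\zeta_j-\eta_j$ satisfies
$$e(u_j^+)=e(u_j)-g(u_j)-\Delta(u_j,\zeta_j).$$
Since $\tilde T$ is quadratic at $0$, we have $g(u_j^+)=P_{u_j^+}\tilde g(u_j^+)=O(\delta_j^2)$. Now (17) yields $\Delta(u_j,\zeta_j)=O(\delta_j^2)$, a contradiction. This proves (18).

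**Part 4.** We remove the restriction on $\zeta$ by a standard dyadic argument. Let $u$ and $\zeta$ be small, with $\delta:=\|e(u)\|>0$. Let $i\ge0$ be the least integer with $\|\zeta\|\le2^i\delta$. Then $2^i\delta\le\max\{\delta,2\|\zeta\|\}$, so the points
$$u^{(j)}:=z+\varphi(z)+2^je(u),\qquad 0\le j\le i,$$
are all near $0$. For $j<i$, apply (18) at $u^{(j)}$ and $u^{(j+1)}$ to the vectors of $X$ of length $2^j\delta$, and subtract. This gives
$$\|A_{u^{(j+1)}}-A_{u^{(j)}}\|\le5C_12^j\delta,$$
and hence $\|A_{u^{(i)}}-A_u\|\le5C_12^i\delta$. Using (18) at $u^{(i)}$, we obtain
$$\|\Delta(u,\zeta)\|\le6C_14^i\delta^2\le24C_1\big(\|e(u)\|^2+\|\zeta\|^2\big). \tag{19}$$
By continuity, the final bound holds also when $e(u)=0$.

Let $v\in Z$ be near $0$, and write $v=z+\zeta+\varphi(z+\zeta)$. Then $\zeta=O(\|u-v\|)$ and
$$P_u(u-v)=e(u)-\Delta(u,\zeta).$$
Since $e(u)$ is small, (19) shows that $e(u)=O(\|u-v\|)$. Then (17) and (19) give
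$$g(u)-P_u(u-v)=O(\|u-v\|^2).$$
Inequality (7), which uses only the Lipschitz continuity of $J$, now gives (a). □

**Remark.** Nondegeneracy is automatic if $\|T_uf(v)\|\le\kappa\|u-v\|$ for $v\in Z$, with $\kappa<1$. This follows as at the end of Part 1, using (7) in place of (8). In particular it is automatic under the hypothesis of [8, 9, 10] quoted in the Introduction.

Finally we return to the unrestricted condition (4). The next theorem does not use Assumption A.

**Theorem 3.** *Let $f$ be differentiable in $S=S(x^0,r)$, and let $T_u$ be any {2}-inverse of $J_u$ for $u\in S$. Suppose that for each $u\in S$,*
$$\|(T_u-T_v)f(v)\|=o(\|u-v\|)\quad\text{as }v\to u, \tag{20}$$
*and that $\|T_{x^0}f(x^0)\|<r$. Then $T_{x^1}f(x^1)=0$. In particular, under the hypotheses of* [11, Theorem 1], *$x^k=x^1$ for all $k\ge1$.*

*Proof.* We have
$$g(v)-g(u)=(T_v-T_u)f(v)+T_u\big(f(v)-f(u)\big).$$
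By (20), $g$ is differentiable, with derivative $P_u$ at $u$. In particular $g$ is continuous. By Peano's theorem, the continuous Newton equation
$$\dot x=-g(x),\qquad x(0)=x^0,$$
has a solution in $S$ on a maximal interval $[0,\tau)$. Along this solution,
$$\frac d{ds}\,g(x(s))=-P_{x(s)}g(x(s))=-g(x(s)).$$
Hence
$$g(x(s))=e^{-s}g(x^0),\qquad x(s)=x^0-(1-e^{-s})g(x^0).$$
The solution stays in the compact segment $[x^0,x^1]\subset S$, so $\tau=\infty$. Letting $s\to\infty$ gives $g(x^1)=0$.

The hypotheses of [11, Theorem 1] include (4), which implies (20). They also give $\|g(x^0)\|<\alpha<r$. □

## 3. Implementation

We apply Theorem 1 to the {2}-inverses computed from the SVD in [4, 11, 15]. Let $\sigma_1(u)\ge\sigma_2(u)\ge\cdots$ be the singular values of $J_u$, extended by zeros. Suppose that for some $q\ge1$ and $\sigma>0$,
$$\sigma_q(u)\ge\sigma\quad\text{and}\quad\sigma_q(u)>\sigma_{q+1}(u)\qquad\text{for all }u\in S. \tag{21}$$
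Let $\Pi_u$ be the orthogonal projector onto the span of the first $q$ right singular vectors, and put
$$T_u:=(J_u\Pi_u)^\dagger . \tag{22}$$
This {2}-inverse inverts the $q$ largest singular values and discards the others. By (21) it is continuous and $\|T_u\|\le1/\sigma$. Also $P_u=\Pi_u$, so we may take $p=1$.

**Corollary 1.** *Let $J$ have Lipschitz constant $M>0$ in $S(x^0,r)$, let (21) hold, and let $T$ be given by (22). Suppose that every solution of (3) in $S(x^0,r)$ solves (1), and that*
$$0<2M\|f(x^0)\|<\sigma^2,\qquad r\ge\frac{3\|f(x^0)\|}{\sqrt{\sigma^2-2M\|f(x^0)\|}} .$$
*Then (2) converges quadratically to a zero of $f$, and the estimates of Theorem 1 hold with $\alpha=\|f(x^0)\|/\sigma$, $K=M/(2\sigma)$ and $p=1$.*

*Proof.* Conditions (5) and (11) hold with $N=0$, and the displayed inequalities are (12). □

The size of the gap $\sigma_q-\sigma_{q+1}$ plays no role. For a $C^2$ function, near a semiregular zero at which the Jacobian has rank $q$, every solution of (3) solves (1) [15, Lemma 3.4]. For real systems, Corollary 1 is therefore a semilocal form, with explicit constants, of the quadratic convergence in [15, Theorem 5.1].

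The adaptive method of [11, Section 3] does not prescribe $q$. At step $k$ it inverts the singular values that exceed a tolerance $\epsilon_k$.

**Corollary 2.** *Let (21) hold, let the field (22) satisfy the hypotheses of Theorem 1, and let $\operatorname{rank}J_v=q$ for all $v\in Z$. If*
$$2M\alpha\,\theta^{2^k-1}\le\epsilon_k<\sigma,\qquad k=0,1,\dots,$$
*then the adaptive method produces the iterates of Theorem 1, and their limit is a stationary point of $\|f\|^2$.*

*Proof.* By (14b) and Weyl's inequality for singular values,
$$\sigma_{q+1}(x^k)\le\sigma_{q+1}(w^k)+M\rho_k=M\rho_k\le\epsilon_k<\sigma_q(x^k).$$
By induction, exactly $q$ singular values are inverted at each step. At the limit $T_{x^*}=J_{x^*}^\dagger$, so $J_{x^*}^Tf(x^*)=0$. □

Dividing the tolerance by 10 at each step, as proposed in [11], meets this condition whenever $\theta\le1/10$ and $2M\alpha\le\epsilon_0<\sigma$.

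## 4. Examples

The first example illustrates the scope of Theorem 1. The others test the hypotheses of Theorems 1 and 2.

**Example 1** (an inconsistent system of varying rank). Let $\psi(x):=x_1^2+x_2^2-1$ and
$$f(x)=\begin{pmatrix}\psi(x)\\1+x_1\psi(x)^3\end{pmatrix}.$$
This function has no zeros. Its Jacobian has rank 1 on the unit circle, and $\det J_x=-2x_2\psi(x)^3$. So the rank is not constant near any point of the circle.

Take (22) with $q=1$ near the circle, and write $\psi=\psi(u)$. The leading left singular vector of $J_u$ is
$$l(u)=(1,\ 3u_1\psi^2)+O(|\psi|^3),$$
so the null space $\mathcal N(T_u)=l(u)^\perp$ also varies. We have $\|T_ub\|=|\langle l(u),b\rangle|/\sigma_1(u)$ and $\langle l(u),f(u)\rangle=\psi+O(\psi^2)$. Hence, near the circle, $Z$ is the circle itself. For $v\in Z$ we have $f(v)=(0,1)$, so
$$\|T_uf(v)\|=O(\psi(u)^2)=O(\|u-v\|^2).$$
By Part 1 of the proof of Theorem 2, Theorem 1 applies to every $x^0$ close enough to the circle. On the other hand,
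$$\psi(u-g(u))=\left(\tfrac14-3u_1\right)\psi^2+O(|\psi|^3).$$
So, by Theorem 3, condition (4) fails in every open ball that meets the circle.

**Example 2** (the constant $1/4$ cannot be increased). Let $n=1$, $m=2$, $x^0=0$ and
$$f(x)=(x+\alpha,\ 1)^T,\qquad T_u=(1,\ Ku^2).$$
For every $r$, conditions (6) and (11) hold with $M=0$, $N=K$ and $p=1$. Here $g(u)=\alpha+u+Ku^2$. If $h=\alpha K>1/4$, then $g\ge\alpha-1/(4K)>0$. So (5) holds vacuously, (3) has no solution, and the iterates tend to $-\infty$.

**Example 3** (continuity cannot be omitted). Let $f(x)=(x,1)^T$ and $x^0=0$. Put $T_u=(1,\alpha)$ for $u\ge0$ and $T_u=(1,-\alpha)$ for $u<0$. Then $Z$ is empty. All hypotheses of Theorem 1 except continuity hold with $M=N=0$, $p=1$, $K$ small and $r$ large. The iterates are $0,-\alpha,\alpha,-\alpha,\dots$

**Example 4** (condition (12) must depend on $p$). Let $n=m=3$, $f(x)=(x_1,x_2,1)$ and $x^0=(a,0,0)$ with $a>0$. Put
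$$\mu(u):=\sqrt{p^2-1}\,\max\Big\{0,\,1-\frac{|u_1|}a\Big\},\qquad c(u):=\frac{\min\{u_1^2,a^2\}}{\sqrt{1+\mu(u)^2}},$$
$$T_ub:=\big(b_1,\ \ b_2-c(u)b_3,\ \ \mu(u)(b_2-c(u)b_3)\big).$$
The solutions of (3) form the $x_3$-axis. For every $r$, Assumption A and (11) hold with $M=0$, $N=K=1$ and $\alpha=a+a^2$. One finds $x^1=(0,a^2,0)$ and $\|x^2-x^1\|=pa^2$. So for any given $a$ and $r$, the point $x^2$ lies outside $S(x^0,r)$ when $p$ is large.

**Example 5** (both requirements in Theorem 2(b) are needed). For $f(x)=(\cos x,\sin x)^T$ and $T=J^\dagger$, every point solves (3). All equivalent fields are then quadratic, but $T_uf(v)=\sin(v-u)$, so (5) fails. Thus nondegeneracy cannot be dropped.

For $f(x_1,x_2)=(x_2,1)$ and $T_ub=(0,\ b_1-u_1b_2)$, all solutions are nondegenerate and the method terminates in one step. But $T_uf(v)=(0,\ v_1-u_1)$ for $v\in Z$, so (5) fails. Thus it is not enough that one field be quadratic.
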